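# The Stiffness Cost of Approximating Dynamical Systems by the Kuramoto Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuramoto networks approximate the finite-time flow of any $C^1$ vector field on $\mathbb T^n$, but the known construction separates timescales. We determine the best accuracy available at a given stiffness $\Lambda$, the largest absolute sum of an oscillator's frequency and incoming couplings. Fix the dimension, the horizon and an integer $r\ge1$, and allow signed directed couplings and any number of hidden oscillators. The worst-case error over the $C^r$ unit ball has exact order $(\Lambda\log\Lambda)^{-(r+1)}$ if the hidden initial phases may depend continuously on the input. It has exact order $\Lambda^{-1}(\log\Lambda)^{-\min(r,2)}$ if they may not. In the second setting, every $C^2$ field is either realized exactly or has optimal error of order $1/(\Lambda\log^2\Lambda)$. An error $\zeta$ of the second optimal order is attained with $O(\zeta^{-n/(2r)}\log(1/\zeta))$ oscillators. This count is optimal up to logarithms among networks with input-independent initialization and polynomially bounded stiffness and precision.

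## 1 Introduction

An analog computer obtains its answer by letting a physical system run. Its components can be coupled only so strongly and can oscillate only so fast. The rates in its governing equation are therefore a resource, just as the number of components is.

Anonymous (2026) proved that autonomous Kuramoto networks approximate every $C^1$ flow on a torus over a finite horizon. Their error is bounded by a multiple of $\delta+C_h\varepsilon+C_\eta\eta$, where $\delta$ is a fitting error and $\varepsilon,\eta$ are fast timescales. The network contains couplings of strength $1/\eta$, so for a fixed fitted model the bound decays at best like the reciprocal of the stiffness. No rate is given for the growth of $C_h$, $C_\eta$ or the network size as $\delta\to0$. The hidden phases are also prepared by a map that depends on the input. We call this a *warm start*, and we call an input-independent preparation a *cold start*.

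How much stiffness does approximation require, how much does the initialization map help, and how many oscillators are needed? We answer these questions for fixed dimension and horizon.

- ▷ With a warm start, the optimal worst-case error for $C^r$ fields has order $(\Lambda\log\Lambda)^{-(r+1)}$. No number of oscillators improves it.
- ▷ With a cold start, the order is $\Lambda^{-1}(\log\Lambda)^{-\min(r,2)}$. The barrier $1/(\Lambda\log^2\Lambda)$ applies to each individual field that is not already of Kuramoto form, however smooth it is.
- ▷ One cold-start construction attains both the optimal stiffness and, up to logarithms, the optimal size among cold-start networks of polynomial stiffness and precision.

## 2 Background and Related Work

A *Kuramoto network* is a system

$$\dot s_j=\omega_j+\sum_{l=1}^N C_{jl}\sin(s_l-s_j),\qquad j=1,\dots,N,\tag{2.1}$$

with arbitrary real parameters. We define its *stiffness* as

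$$\max_j\Big(|\omega_j|+\sum_l|C_{jl}|\Big).$$

Row sums are the appropriate measure, because duplicating oscillators makes the individual couplings as small as desired. An oscillator is *free* if it has no incoming coupling, and *fixed* if its frequency is also zero.

### 2.1 Related Work on Approximation Rates

**Table 1:** The closest approximation results.

| Work | Model | Result | Distinction from this work |
|---|---|---|---|
| Anonymous (2026) | Autonomous Kuramoto network | Warm-start universality | No rate over a smoothness class and no lower bound |
| Hanson & Raginsky (2025) | Quadratic neural ODE | Upper bounds on width and control segments | Time-dependent weights and a readout |
| Huang et al. (2025) | Forced neural oscillator | Upper bounds in terms of width | General neural nonlinearities and a readout |
| This work | Autonomous Kuramoto network | Matching stiffness bounds for both starts | |

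**Parameter magnitude as a resource.** Hanson & Raginsky (2025) suggest stiffness as an analogue of depth. Li et al. (2026) study tradeoffs between size and parameter magnitude in feedforward networks. Harley et al. (2023) prove that quantum gadgets need strong interactions to reduce locality. None of these results concerns (2.1).

**Borrowed techniques.** We drive visible phases through the tangent projection used by Anonymous (2026). Identically driven oscillators move by Möbius maps (Watanabe & Strogatz, 1994; Marvel et al., 2009). The thresholds in Lemma B.2 reflect the theory of incomplete polynomials (Lorentz, 1977). We also use complementary filtering (Higgins, 1975), multiplication by squaring as in Yarotsky (2017), and the polynomial splitting of Paterson & Stockmeyer (1973). The stiffness lower bounds follow Bernstein's classical use of analytic continuation. The size lower bound is a standard counting argument, as in Bölcskei et al. (2019).

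## 3 Stiffness Determines the Optimal Error

Fix $n\ge1$, an integer $r\ge1$ and a horizon $t_1>0$. Let $\mathcal B_r$ consist of the $C^r$ fields $F:\mathbb T^n\to\mathbb R^n$ whose partial derivatives of orders $0,\dots,r$ are bounded by one. Let $x(t)$ solve $\dot x=F(x)$ with $x(0)=x_0$.

Split the state of (2.1) as $s=(v,h)$, with $n$ visible phases and $v(0)=x_0$. In a warm start, $h(0)$ is a continuous function of $x_0$. In a cold start it is constant. The *error* of the network is

$$\sup_{x_0\in\mathbb T^n}\ \max_{0\le t\le t_1}|v(t)-x(t)|,$$

measured between lifts with the same starting point. Write $E_{\rm warm}(F,\Lambda)$ and $E_{\rm cold}(F,\Lambda)$ for its infimum over all networks of stiffness at most $\Lambda$, of any size, and all initializations of the given type.

Throughout, $\Lambda$ is sufficiently large. Constants depend only on $n,r,t_1$ unless stated otherwise.

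**Theorem 3.1 (Warm start).**
$$\sup_{F\in\mathcal B_r}E_{\rm warm}(F,\Lambda)\asymp(\Lambda\log\Lambda)^{-(r+1)}.$$

Call $F$ a *pinned Kuramoto field* if

$$F_j(x)=\omega_j+a_j\sin(b_j-x_j)+\sum_{l\le n}C_{jl}\sin(x_l-x_j).$$

These fields form a finite-dimensional vector space. Each is realized exactly with $n$ fixed hidden oscillators.

**Theorem 3.2 (Cold start).**
$$\sup_{F\in\mathcal B_r}E_{\rm cold}(F,\Lambda)\asymp\frac1{\Lambda(\log\Lambda)^{\min(r,2)}}.$$
*Moreover, every $C^2$ field $F$ that is not a pinned Kuramoto field satisfies $E_{\rm cold}(F,\Lambda)\asymp1/(\Lambda\log^2\Lambda)$, with the constants and the threshold for $\Lambda$ depending on $F$.*

A cold-start network has *error $\zeta$ at precision $\epsilon$* if its error remains at most $\zeta$ whenever each frequency, coupling and hidden initial phase is changed by at most $\epsilon$.

**Theorem 3.3 (Number of oscillators).**

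*(a) There are constants $A,C$ with the following property. Put $\zeta=C\Lambda^{-1}(\log\Lambda)^{-\min(r,2)}$. Every $F\in\mathcal B_r$ has a cold-start network of stiffness at most $\Lambda$, with at most $C\zeta^{-n/(2r)}\log(1/\zeta)$ oscillators up to a further constant factor, and error $\zeta$ at precision $\Lambda^{-A}$.*

*(b) Fix any $A>0$, and let $\zeta$ be sufficiently small. Suppose every $F\in\mathcal B_r$ has a cold-start network of stiffness at most $\Lambda$, with at most $N$ oscillators and error $\zeta$ at precision $\Lambda^{-A}$. Then $N^2\log\Lambda\ge c_A\,\zeta^{-n/r}$.*

## 4 Proof of the Optimal Rates

Section 4.1 proves the lower bounds. Section 4.2 reduces the upper bounds to generating one complex signal per visible phase. Sections 4.3 and 4.4 generate this signal from a warm and a cold start, respectively.

We write $L=\log\Lambda$ and $\tau=\Lambda t$. A prime denotes $d/d\tau$. Appendix A lists the classical facts we use.

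### 4.1 Stiffness Forces Analyticity

**Lemma 4.1 (A complex domain independent of size).** *For a network of stiffness at most $\Lambda$, the solution is holomorphic in $(\tau,s(0))$ for $|\tau|\le1/8$ and $|\operatorname{Im}s(0)|\le1/4$. On this domain, $|s(\tau)-s(0)|\le1/4$.*

*Proof.* In the time $\tau$, the vector field is holomorphic and bounded in maximum norm by $\cosh1<2$ on $|\operatorname{Im}s|\le1/2$. Apply Cauchy's existence theorem on the polydisc of radius $1/4$ about $s(0)$. □

#### 4.1.1 The Lower Bound in Theorem 3.1

Put $k=\lceil16(r+3)\Lambda L\rceil$ and $\psi(y)=y+b\sin ky$, where $b=ck^{-r-1}$. Let $F_1(x)=\frac12(\partial_y\psi)(\psi^{-1}(x_1))$, and let the other components vanish. Rescaling by $k$ shows that the derivative of $F_1$ of order $1\le m\le r$ is $O(bk^{m+1})$. Hence $F\in\mathcal B_r$ for small $c$. The trajectory from zero satisfies

$$x_1(t)=t/2+b\sin(kt/2).$$

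Suppose a network has error $\zeta\le1$. By Lemma 4.1, applied at each real time, $f(t)=v_1(t)-t/2$ is holomorphic and bounded by $3$ on the rectangle of height $1/(8\Lambda)$ above $[0,t_1]$. Moving the contour to the other three sides gives

$$\Big|\int_0^{t_1}f(t)\,e^{-\Lambda(t-t_1/2)^2}e^{ikt/2}\,dt\Big|\le Ce^{-k/(16\Lambda)}+Ce^{-\Lambda t_1^2/4}\le C\Lambda^{-r-3}.$$

Replacing $f$ by $b\sin(kt/2)$ changes the integral by at most $\zeta\sqrt{\pi/\Lambda}$. The new integral has modulus $(\frac12+o(1))\,b\sqrt{\pi/\Lambda}$. Thus $\zeta\ge b/3\ge c(\Lambda L)^{-r-1}$. □

#### 4.1.2 The Lower Bounds in Theorem 3.2

Let a cold-start network have error $\zeta$. For $0\le\tau\le1$, the target satisfies $x=x_0+\tau F(x_0)/\Lambda+O(\Lambda^{-2})$.

*Spatial obstruction.* Take $F=(k^{-r}\sin kx_1,0,\dots,0)$ with $k=\lceil8L\rceil$. At $\tau=1/8$, the displacement $v_1-x_{0,1}$ is periodic in $x_{0,1}$. Because $h(0)$ is constant, it is also holomorphic and bounded by $1/4$ for $|\operatorname{Im}x_{0,1}|\le1/4$. Its $k$th Fourier coefficient is therefore at most $e^{-k/4}\le\Lambda^{-2}$. The corresponding coefficient of the target has modulus $k^{-r}/(16\Lambda)+O(\Lambda^{-2})$. Hence $\zeta\ge c/(\Lambda L^r)$.

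*Temporal obstruction.* Let $F\in C^1$ have uniform distance $d>0$ from the pinned Kuramoto fields, and let constants depend on $F$. The map $x_0\mapsto\dot v(0)$ is a pinned Kuramoto field. So there are $j$ and $x_0$ for which

$$f(\tau)=v_j-x_{0,j}-\tau F_j(x_0)/\Lambda$$

satisfies $|f'(0)|\ge d/\Lambda$.

The function $f$ is holomorphic and bounded on $|\tau|\le1/8$. On $[0,1/16]$ it is at most $\zeta+C\Lambda^{-2}$ in modulus. On that interval, its Taylor polynomial of degree $p=\lceil3L\rceil$ has error $C2^{-p}\le C\Lambda^{-2}$. Markov's inequality gives

$$d/\Lambda\le32p^2(\zeta+C\Lambda^{-2}).$$

Hence $\zeta\ge c/(\Lambda L^2)$. This proves the lower bound for individual fields. The field $(2^{-r}\sin2x_1,0,\dots,0)\in\mathcal B_r$ completes the worst-case bound. □

#### 4.1.3 The Lower Bound in Theorem 3.3

Place $c\ell^{-n}$ disjoint smooth bumps of width $\ell$ and height $c\ell^r$ on the torus, all pointing in the first coordinate direction. Every sum of a subset of them lies in $\mathcal B_r$.

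The center of an absent bump stays fixed. The center of a present bump moves with speed at least $c\ell^re^{-t}$, because $|\partial_1F_1|\le1$. Choosing $\ell^r$ to be a large multiple of $\zeta$ gives $2^{c\zeta^{-n/r}}$ flows at mutual distance greater than $2\zeta$.

Round each approximating network, with its hidden initial phases, to the grid $\Lambda^{-A}\mathbb Z$. Distinct flows yield distinct rounded networks. There are at most $N(C\Lambda^{A+1})^{N^2+2N}$ of these, and taking logarithms proves part (b). □

### 4.2 From Signals to Trajectories

A *signal* is a sum $U=\sum_lc_le^{is_l}$ with real coefficients. Its *cost* is $\sum_l|c_l|$. Driving an oscillator $s$ by $\operatorname{Im}(Ue^{-is})$ adds couplings of the form (2.1), and their absolute sum is the cost of $U$.

**Lemma 4.2 (Steering).** *Let $x$ be a real $C^1$ path with $|\dot x|\le1$. Suppose $\dot v=\operatorname{Im}(He^{-iv})$, $v(0)=x(0)$ and $\int_0^t|H|\le B$, where $t\le t_1$. Then*

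$$\sup_{[0,t]}|v-x|\le e^{t_1}(1+B)\sup_{[0,t]}|Y|,\qquad Y(t)=\int_0^t\big(H-i\dot xe^{ix}\big).$$

*Proof.* We have $\dot v-\dot x=\dot x(\cos(v-x)-1)+\operatorname{Im}(\dot Ye^{-iv})$. Integration by parts bounds the integral of the last term by $(1+B)\sup|Y|$. The first term is at most $|v-x|$ in modulus, so Grönwall's inequality applies. □

### 4.3 A Warm Start Attains the Optimal Rate

Fix a component $j$. Multiply $e^{ix_j(t)}$ by a fixed smooth cutoff that equals one on $[0,t_1]$ and is supported in $(-t_1,2t_1)$. Extend the product with period $3t_1$, and put $\omega_0=2\pi/(3t_1)$. The resulting function has bounded $C^{r+1}$ norm.

Let $m=\lceil L\rceil$ and $M=\lfloor m\Lambda/(3\omega_0)\rfloor$. A de la Vallée Poussin mean $Z$ of degree at most $M$ approximates this function within $CM^{-r-1}$. Its derivative

$$\dot Z=\sum_{0<|k|\le M}a_k(x_0)e^{ik\omega_0t}$$

is bounded. The coefficients are continuous in $x_0$ and satisfy $|a_k|\le C_0/|k|$. Applying $\arccos$ to their normalized real and imaginary parts gives

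$$a_k=\frac{C_0}{2|k|}\sum_{l=1}^4e^{i\phi_{kl}(x_0)},$$

with continuous real $\phi_{kl}$. It remains to generate $e^{i(k\omega_0t+\phi)}$, whose frequency can exceed $\Lambda$.

Put $\Omega=k\omega_0/m$. The equation $\dot s=\Omega(\frac53-\frac43\cos s)$ uses one fixed oscillator and has stiffness $3|\Omega|\le\Lambda$. Its solutions are

$$e^{is}=\frac{w+1/2}{1+w/2}=\frac12+\frac34\sum_{l\ge1}\Big(-\frac12\Big)^{l-1}w^l,\qquad w=e^{i(\Omega t+\theta)}.$$

Take $Q=(2r+6)m$ copies, with $\theta=\phi/m+2\pi q/Q$ for $0\le q<Q$. Summing with weights $(2/Q)\cos(2\pi mq/Q)$ retains the powers $l\equiv\pm m\pmod Q$. After normalization, we obtain $e^{i(k\omega_0t+\phi)}$ at cost $C2^m$ and with error $C2^{2m-Q}\le C\Lambda^{-r-2}$.

Summing over all terms gives a signal $H=\dot Z+O(L\Lambda^{-r-2})$ of cost $CL2^m\le\Lambda$. Only the initial phases depend on $x_0$. Lemma 4.2 bounds the error by $C(\Lambda L)^{-r-1}$, which completes the proof of Theorem 3.1. □

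### 4.4 A Cold Start Attains the Optimal Rate

We now regard all paths as functions of $\tau\in[0,\Lambda t_1]$. It suffices to achieve stiffness $O(1)$ in this time, since $\Lambda$ can afterward be divided by a constant. All hidden initial phases below are independent of $x_0$.

Fix $F\in\mathcal B_r$ and a component $j$. Define

$$G(y)=iF_j(y)e^{iy_j},\qquad g(\tau)=G(x(\tau)),\qquad \Delta=L^{-\min(r,2)},\qquad \mathcal E(\tau)=\sup_{[0,\tau]}|v-x|.$$

Then $|g|\le1$ and $|g'|\le C/\Lambda$. We work on an interval $[0,\tau_1]$ on which

$$\mathcal E\le1/\Lambda,\tag{4.1}$$

and remove this hypothesis at the end.

The network forms two estimates of $g$. The first responds almost immediately but is short-lived. The second is accurate throughout but arrives in delayed pulses.

#### 4.4.1 A Ring of Oscillators Filters and Squares

Let $J_\lambda U$ solve $I'=-\lambda I+U$ with $I(0)=0$. Put $K_\lambda=\lambda J_\lambda$ and $K=K_1$. The filter $K_\lambda$ has a nonnegative kernel of mass at most one, and it commutes with integration from zero.

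**Lemma 4.3 (Ring gate).** *Let $0\le\lambda\le2$. Let $U$ be a signal with $J_\lambda|U|\le B$ on an initial time interval, where $B\ge1$ and $0<\sigma B\le1/4$. Eight fixed oscillators and eight oscillators of row sum at most $\lambda+\sigma\operatorname{cost}(U)$ supply the following signals on that interval, for any complex $|\xi|\le1$:*

*(a) $J_\lambda U+O(\sigma^2B^3)$, at cost at most $2/\sigma$;*

*(b) $\xi\,\overline{J_\lambda U}+O(\sigma^2B^3)$, at cost at most $4/\sigma$;*

*(c) $\xi\,(2+K_\lambda)\big[(\overline{J_\lambda U})^2\big]+O(\sigma B^3)$, at cost at most $16/\sigma^2$.*

*Proof Sketch.* Pin the oscillators to the eighth roots of unity and drive them weakly by $U$. The three outputs are discrete Fourier coefficients of the ring. Appendix B.1 gives the full proof.

#### 4.4.2 The Fast and Slow Estimates

**Proposition 4.1 (Fast estimate).** *A hidden network of stiffness $O(1)$ and size $O(\Lambda^{n/(2r)})$, driven by $v$, supplies a signal $R$ of cost at most $\Lambda^{1/4}$. Under (4.1),*

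$$R=\gamma\,g(0)+V'+O(L^{-12}),$$

*where $\gamma(0)=1$, $|\gamma'|\le L^{-21}$, $V(0)=0$ and $|V|\le C\Delta$. Also, $|R|\le1$ for $\tau\ge L^{23}$.*

*Proof Sketch.* While a ring synchronizes with a visible phase, it produces every harmonic of that phase. The $m$th harmonic carries the factor $\tanh^m(\tau/2)$. Polynomials in $\tanh(\tau/2)$ switch on frequency $m\le L$ by time $O((m/L)^2)$, at a cost that is a small power of $\Lambda$. Appendix B.2 gives the full proof.

**Proposition 4.2 (Slow estimate).** *A hidden network of stiffness $O(1)$ and size $O((\Lambda/\Delta)^{n/(2r)}L)$, driven by $v$, supplies a signal $S$ of cost at most $\Lambda$. Under (4.1), we have $|S|\le CL$, $\int_0^{\tau_1}|S|\le C\Lambda$ and*

$$\int_0^\tau(S-g)=W'(\tau)+O\Big(\Delta+\int_0^\tau\mathcal E\Big),$$

*where $W(0)=0$ and $|W|\le CL^6$.*

*Proof Sketch.* The network samples $v$ every $L^3$ time units, holds the sample, and evaluates a trigonometric polynomial with ring gates. Appendix B.3 gives the full proof.

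#### 4.4.3 Combining the Two Estimates

*Proof of the upper bounds in Theorems 3.2 and 3.3.* Put $\lambda=L^{-9}$ and $\mathcal H=1-K_\lambda$. Drive the visible phase by $v_j'=\Lambda^{-1}\operatorname{Im}(He^{-iv_j})$, where

$$H=(2K_\lambda-K_\lambda^2)S+\mathcal H^2R+O(\Lambda^{-5/4}).$$

Lemma 4.3(a), with $\sigma=1/\Lambda$ and inputs multiplied by $\lambda$, supplies such a signal at cost $O(\Lambda)$. Here we use $|R|\le\operatorname{cost}(R)\le\Lambda^{1/4}$. The two propositions also give $\int_0^{\tau_1}|H|\le C\Lambda$.

Since $2K_\lambda-K_\lambda^2+\mathcal H^2=1$,

$$\int_0^\tau(H-g)=(2-K_\lambda)K_\lambda\int_0^{\cdot}(S-g)+\int_0^\tau\mathcal H^2(R-g)+O(\Lambda^{-1/4}).\tag{4.2}$$

We use the identities

$$\int_0^\tau\mathcal Hf=\lambda^{-1}K_\lambda f,\qquad K_\lambda f'=\lambda\mathcal Hf\quad\text{if }f(0)=0.$$

They give $K_\lambda W'=O(L^{-3})$, so the first term of (4.2) is $O(\Delta+\int_0^\tau\mathcal E)$.

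For the second term, write $R-g=V'+f+O(L^{-12})$ with $f=\gamma g(0)-g$. Then $f(0)=0$ and $f'=O(L^{-21})$. The three parts contribute, respectively,

$$\mathcal H^2V=O(\Delta),\qquad \lambda^{-2}K_\lambda^2f'=O(L^{-3}),\qquad O(\lambda^{-1}L^{-12})=O(L^{-3}).$$

Make this construction for every component. Lemma 4.2 yields

$$\mathcal E(\tau)\le\frac C\Lambda\Big(\Delta+\int_0^\tau\mathcal E\Big),$$

so $\mathcal E\le C\Delta/\Lambda$ by Grönwall's inequality. This is strictly less than $1/\Lambda$. By continuity, (4.1) therefore holds on the whole horizon.

The propositions give the oscillator count, and Appendix B.4 verifies the precision claim. Finally, rescaling time places any $C^2$ field in $\mathcal B_2$, which gives the upper bound for individual fields. □

### 4.5 Interpretation of the Approximation Error

For $C^1$ fields, worst-case accuracy $\zeta$ requires stiffness of order $\zeta^{-1/2}/\log(1/\zeta)$ from a warm start and $\zeta^{-1}/\log(1/\zeta)$ from a cold start. The gap widens with smoothness, so an unrestricted initialization map is a substantial computational resource.

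Both cold-start obstructions arise before time $1/\Lambda$, while the hidden oscillators are still reading the input. The matching upper bound shows that the rest of the horizon increases the error by only a constant factor.

## 5 Conclusion, Limitations, and Future Work

We determined, up to constant factors, the optimal worst-case error of Kuramoto approximation as a function of stiffness for both initialization rules. For cold starts with polynomial stiffness and precision, we also determined the number of oscillators up to logarithms.

The results are asymptotic, with fixed dimension and horizon, and we report no experiments. The warm-start construction lets the initialization map precompute the trajectory. The cold-start construction needs no such preprocessing, but its constants are large and its internal signals are polynomially small. Both use directed, signed couplings. Optimal rates for symmetric couplings, or at a fixed noise level, are not addressed.

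# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $\Lambda,\ L,\ \tau$ | stiffness, $\log\Lambda$, fast time $\Lambda t$ |
| $\Delta,\ \mathcal E$ | $L^{-\min(r,2)}$, running maximum of the error |
| $J_\lambda,\ K_\lambda,\ K$ | leaky integrator, $\lambda J_\lambda$, $K_1$ |
| $\rho$ | $\tanh(\tau/2)$, so that $\rho'=(1-\rho^2)/2$ |
| $\Phi_t$ | flow of $F$ in the original time |
| negligible | $O(\Lambda^{-m})$ for every fixed $m$ |

Vector norms are maximum norms. We use four classical facts (see DeVore & Lorentz, 1993; Timan, 1963).

1. **Jackson's theorem.** A function $f\in C^r(\mathbb T^n)$ is within $CM^{-r}\|f\|_{C^r}$ of a trigonometric polynomial of degree at most $M$ in each variable. In one variable, de la Vallée Poussin means achieve this. They are uniformly bounded convolution operators with multipliers in $[0,1]$.
2. **Markov's inequality.** On an interval of length $\ell$, a polynomial $P$ of degree $p$ satisfies $\|P'\|_\infty\le2p^2\ell^{-1}\|P\|_\infty$.
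3. **Coefficient bound.** A polynomial of degree $p$ bounded by one on $[0,1]$ has absolute coefficient sum at most $C^p$.
4. **Poisson bound.** The Poisson extension of a 1-Lipschitz function $f$ on $\mathbb T^n$ is within $C\delta\log(1/\delta)$ of $f(\arg z)$ when all $1-|z_l|\le\delta\le1/2$.

## B Proofs for the Cold-Start Construction

### B.1 Proof of Lemma 4.3

For each eighth root of unity $w=e^{i\theta}$, add an oscillator

$$s'=\lambda\sin(\theta-s)+\sigma\operatorname{Im}(Ue^{-is}),\qquad s(0)=\theta.$$

The deviation $u=s-\theta$ satisfies

$$u=K_\lambda(u-\sin u)+\sigma J_\lambda\operatorname{Im}(U\bar we^{-iu}).\tag{B.1}$$

Thus $\sup|u|\le\sup|u|^3/6+\sigma B$, and continuity gives $|u|\le2\sigma B$. Substituting twice into (B.1) yields $u=\sigma u_1+\sigma^2u_2+O(\sigma^3B^3)$, where

$$u_1=J_\lambda\operatorname{Im}(U\bar w),\qquad u_2=-J_\lambda\big[u_1\operatorname{Re}(U\bar w)\big].$$

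With $I=J_\lambda U$, it follows that

$$e^{is}=w+\frac\sigma2(I-\bar Iw^2)+\sigma^2w\Big(iu_2-\frac{u_1^2}2\Big)+O(\sigma^3B^3).$$

The coefficient of $\sigma^2$ contains only the powers $w^{-1},w,w^3$. Since $U=I'+\lambda I$, its $w^3$ coefficient is

$$\tfrac18\bar I^2+\tfrac14J_\lambda(\bar U\bar I)=\tfrac18(2+K_\lambda)\bar I^2.$$

Average over the eight roots with the real weights

$$\frac2\sigma,\qquad-\frac4\sigma\operatorname{Re}(\xi w^{-2}),\qquad\frac{16}{\sigma^2}\operatorname{Re}(\xi w^{-3}).$$

These give (a), (b) and (c), respectively. □

We need two derived gates. Both have stiffness $O(1)$.

**Product.** Let $U_1,U_2$ be bounded by $B\ge1$ and have cost $O(1/\sigma)$, with $\sigma B$ sufficiently small. Apply (c) with $\lambda=1$ to $U_1\pm U_2$ and subtract. Then apply

$$(2+K)^{-1}=\tfrac12-\tfrac16K_{3/2},$$

using (a) with parameter $\sigma^2$. With $O(1)$ oscillators, this gives

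$$\overline{KU_1\cdot KU_2}+O(\sigma B^3)\qquad\text{at cost }O(\sigma^{-2}).\tag{B.2}$$

**Amplifier.** If $|U|\le B$ and $\operatorname{cost}(U)\le\kappa$, then (a) with $\lambda=1$ and $\sigma=4/\kappa$ has row sum at most $5$ and halves the cost bound. Let $\kappa_0\le\kappa$, with $\kappa_0/B$ large. A chain of $\ell=\lceil\log_2(\kappa/\kappa_0)\rceil$ such gates gives

$$K^\ell U+O(B^3/\kappa_0^2)\qquad\text{at cost at most }\kappa_0,\tag{B.3}$$

because the errors form a geometric series.

### B.2 Proof of Proposition 4.1

Write $y=x_0$. We first work on the window $0\le\tau\le\min(\tau_1,L^{23})$, where (4.1) gives $|v-y|\le2L^{23}/\Lambda$.

We consider families of functions of $(\tau,y)$ whose integer indices, and whose values on the window, are bounded by a fixed power of $L$. Call such a family *cheap* if for every $\alpha>0$ there is $\beta>0$ with the following property. For large $\Lambda$, every member $f$ and every $|\xi|\le1$, some signal of cost at most $\Lambda^\alpha$ is within $\Lambda^{-\beta}$ of $\xi f$ on the window, uniformly in $y$. The signal must come from a cold-start hidden network of stiffness $O(1)$ and size at most $\Lambda^\alpha$.

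Linear combinations with $L^{O(1)}$ terms and coefficients of size $L^{O(1)}$ preserve cheapness.

**Lemma B.1 (Transient harmonics).** *The functions $\rho^ae^{ik\cdot y}$ and $\tau\rho^ae^{ik\cdot y}$, for $k\in\mathbb Z^n$ and integers $|k|_1+6n<a\le L^{13}$, form a cheap family.*

*Proof.* **One coordinate.** We may assume $\alpha<1/2$. Start $Q=\lfloor\Lambda^\alpha/2\rfloor$ oscillators at the $Q$th roots of unity $w$, and let each obey $s'=\sin(v_l-s)$. If $v_l$ is frozen at $y_l$, then

$$e^{is}=\frac{w+\rho e^{iy_l}}{1+\rho e^{-iy_l}w}=\rho e^{iy_l}+(1-\rho^2)\sum_{m\ge0}(-\rho e^{-iy_l})^mw^{m+1}.\tag{B.4}$$

Averaging over the circle against $2\operatorname{Re}(\xi w^{-m-1})$ extracts $\xi(1-\rho^2)(-\rho)^me^{-imy_l}$. The map (B.4) is a circle homeomorphism, so the integrand has total variation $O(m+1)$ at every time. The average over the roots therefore has error $O((m+1)/Q)$.

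To account for the motion of $v_l$, put $\phi=s-y_l$. Then $\phi'=-\sin\phi+d(\tau)$ with $|d|\le2L^{23}/\Lambda$. The angle $\phi/2$ is the direction of the solution of

$$X_1'=-\tfrac d2X_2,\qquad X_2'=-X_2+\tfrac d2X_1,\qquad X(0)=\big(\cos\tfrac{\phi(0)}2,\ \sin\tfrac{\phi(0)}2\big).$$

The Euclidean norm of $X$ does not increase. By Duhamel's formula, $X$ differs from the solution with $d=0$ by $O(L^{46}/\Lambda)$. The latter solution has norm at least $|\cos(\phi(0)/2)|$, which exceeds $c/Q$ for all but at most one oscillator. The average consequently changes by $O(QL^{46}/\Lambda+1/Q)$.

Let $\mathcal S$ denote the class of families $f$ with $f(0)=0$ and $f'$ cheap. We have shown that $\rho^{m+1}e^{-imy_l}\in\mathcal S$. Driving the ring by a fixed oscillator gives $\rho^b\in\mathcal S$ for $b\ge1$. Also $\tau\in\mathcal S$, because constants are signals.

**Products.** If $f_1,f_2\in\mathcal S$, then $\overline{f_1f_2}$ is cheap. To see this, realize $f_1'\pm f_2'$ with exponent $\alpha/3$ and error $\Lambda^{-\beta}$. Apply Lemma 4.3(c) with $\lambda=0$ and $\sigma=\Lambda^{-\alpha/3}$, and subtract. The cost is $O(\Lambda^{2\alpha/3})$, and the error is $L^{O(1)}(\Lambda^{-\beta}+\Lambda^{-\alpha/3})$.

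For characters $e_1,e_2$ of the torus, this gives the rule

$$\rho^ae_1,\ \rho^be_2,\ \rho^{b+2}e_2\in\mathcal S\quad\Longrightarrow\quad\rho^{a+b+1}\overline{e_1e_2}\in\mathcal S.$$

Indeed, the derivative of the last function is a multiple of the conjugate of $\rho^ae_1\cdot(\rho^b-\rho^{b+2})e_2$.

At most two applications with $e_2=1$ give $\rho^ae^{\pm imy_l}\in\mathcal S$ for $a\ge m+5$. A further $n-1$ applications give $\rho^ae^{ik\cdot y}\in\mathcal S$ for $a\ge|k|_1+6n$. One last product with $\rho$ or $\tau$ proves the lemma. The number of steps depends only on $n$. □

**Lemma B.2 (Switching polynomials).** *For integers $p,d\ge1$, there is a polynomial $\chi(\rho)$ divisible by $\rho^d$, with degree $O(p+d)$ and absolute coefficient sum at most $C^p$, that has the following property. With $\tau_d=(d/p)^2$, for every $\tau>0$,*

$$\tau|1-\chi(\rho)|\le\begin{cases}C\big[\min(\tau,\tau_d^2/\tau)+\tau_d^{3/2}\big],&d\le p,\\ C\big[1+\log(d/p)\big],&d>p.\end{cases}$$

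*Proof.* For $0\le f\le1$, define $\Pi_d(f)=\Pr[\operatorname{Bin}(2d,1-f)\ge d]$. This polynomial takes values in $[0,1]$ and is divisible by $(1-f)^d$. The second factorial moment of $\operatorname{Bin}(2d,f)$ gives

$$1-\Pi_d(f)\le\frac{2d(2d-1)}{d(d+1)}f^2\le4f^2.$$

Suppose $d\le p$. Put $m=2\lceil p/d\rceil$, write $\rho=\sin^2\theta$, and set

$$f=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad\chi=\Pi_d(f).$$

Here $f$ is a polynomial in $\rho$ of degree $m-1$ with $f(0)=1$. Thus $\rho^d$ divides $\chi$, and $\deg\chi\le8p$. Since $m$ is even,

$$0\le f\le\min\big(1,\ \tau_d/\rho,\ (1-\rho)/\rho\big).$$

For $\tau\le1$, the claim follows from $\rho\ge\tau/3$. For $\tau\ge1$, it follows from $f^2\le C\tau_d^{3/2}(1-\rho)^{1/2}$ and $1-\rho\le2e^{-\tau}$.

Suppose $d>p$. Put $a=\lceil d/p\rceil$ and $\chi=\Pi_p(1-\rho^a)$. Then $\rho^{ap}$ divides $\chi$, and $1-\chi\le4\min(1,2ae^{-\tau})^2$. This gives the second bound.

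In both cases, the coefficient estimate is Fact 3 of Appendix A, applied in the variable $\rho$ or $\rho^a$. □

*Proof of Proposition 4.1.* **The ideal signal.** By Jackson's theorem and telescoping, $G=\sum_{q\ge0}G_q$, where $G_q$ has degree at most $2^q$ in each variable and $\|G_q\|_\infty\le C2^{-qr}$. From now on, sums run over $2^q\le L^{12}$. The omitted tail is $O(L^{-12})$.

Let $p=\lfloor c_0L\rfloor$, with $0<c_0\le1$ to be chosen. Take $\chi_q$ from Lemma B.2 with $d=d_q=10n2^q$, and define

$$R_0=\Big(\tau\sum_q\chi_qG_q(y)\Big)',\qquad V_0=\tau\sum_q(\chi_q-1)G_q(y).$$

Then $R_0(0)=0$ and $R_0=G(y)+V_0'+O(L^{-12})$.

For $d_q\le p$ we have $2^{-qr}\le Cp^{-\min(r,2)}/\tau_{d_q}$. Therefore

$$|V_0|\le Cp^{-\min(r,2)}\sum_{d_q\le p}\Big[\min\Big(\frac\tau{\tau_{d_q}},\frac{\tau_{d_q}}\tau\Big)+\tau_{d_q}^{1/2}\Big]+C\sum_{d_q>p}\frac{1+\log(d_q/p)}{d_q^r}\le C\Delta,$$

because $d_q$ grows geometrically.

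**Realization on the window.** Fix $\alpha=\min(1/100,\,n/(4r))$, and take $\beta\le\alpha$ from Lemma B.1. This choice does not depend on $c_0$.

Each differentiation lowers the power of $\rho$ by at most one, and $d_q-2>n2^q+6n$. Hence $\overline{R_0+R_0'}$ is a combination of $L^{O(1)}$ functions from Lemma B.1. Its absolute coefficient sum is at most $C^pL^{O(1)}$.

Choose $c_0$ so that $C^p\le\Lambda^{\beta/4}$. We obtain a signal $U$, of cost and size at most $\Lambda^{2\alpha}$, with $U=\overline{R_0+R_0'}+O(\Lambda^{-\beta/2})$ on the window. Since $R_0(0)=0$,

$$\overline{KU}=R_0+O(\Lambda^{-\beta/2})$$

there. At all times, $|U|\le\operatorname{cost}(U)\le\Lambda^{2\alpha}$.

**Switching off.** Put $\mu=L^{-21}$ and $\gamma=1-KK_\mu1$. Then $\gamma(0)=1$, $|\gamma'|\le\mu$ and $0\le\gamma\le2e^{-\mu\tau}$. Use Lemma 4.3(a),(b) and (B.2), with $\sigma=\Lambda^{-7\alpha}$, to form

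$$R=\overline{KU}-\overline{KU\cdot KK_\mu1}+O(\Lambda^{-\alpha})=\gamma\,\overline{KU}+O(\Lambda^{-\alpha}).$$

This holds at all times, and the cost is $O(\Lambda^{14\alpha})\le\Lambda^{1/4}$.

For $\tau\ge L^{23}$, the factor $\gamma$ is negligible, while $U$ and $R_0$ are polynomially bounded in $\Lambda$. So $|R|\le1$ there, and $R=\gamma R_0+O(\Lambda^{-\beta/2})$ throughout $[0,\tau_1]$. Take $V=\gamma V_0$. Since $\gamma V_0'=V'+O(\mu)$, the proposition follows. □

### B.3 Proof of Proposition 4.2

Put $T=L^3$, and let $a$ be a large constant to be chosen. We use Lemma 4.3(a),(b) with $\lambda=1$, and the product (B.2), all with $\sigma=\Lambda^{-a}$. Between operations, amplifiers restore the cost to at most $\Lambda^a$.

In this way $O(L)$ oscillators perform a conjugation, a multiplication by $i$, or a product. Each operation is accompanied by filters $K^\ell$ with $\ell=O(L)$. The kernel of $K^\ell$ is a Gamma probability density with mean $\ell$ and negligible mass beyond $L^{3/2}$. We first keep these filters but omit the gate errors.

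**Sampling.** Let $q$ be the multiple of $\cos^{2\lceil L^2\rceil}(\pi\tau/T)$ that has mass one per period. It is a signal made of $O(L^2)$ free oscillators with frequencies at most one. Its cost and supremum are $O(L/T)$, and it is negligible at distance greater than $T/100$ from $T\mathbb Z$.

Multiply $e^{iv_l}$ by $q(\tau-T/10)$. Then apply $\sum_{\ell=1}^{\lfloor3T/4\rfloor}K^\ell$, which takes $O(T)$ oscillators. The kernel of this operator is

$$\Pr\big[\operatorname{Poisson}(\tau)<\lfloor3T/4\rfloor\big].$$

It is at most one, differs negligibly from one on $[0,0.7T]$, and is negligible after $0.8T$.

The filtered pulses are concentrated in $[0.05T,0.15T]+T\mathbb Z$, so at most one pulse contributes non-negligibly at any time. Up to negligible errors, the output therefore always lies in the unit disc. On $mT+[0.2T,0.7T]$ it equals, up to negligible errors, the constant

$$z_{m,l}=\int e^{iv_l(mT+u)}\,d\nu(u).\tag{B.5}$$

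Here $\nu$ is a probability measure on $[0,0.2T]$ determined by $q$ and the nonnegative filter kernels. It is independent of $m$, $l$ and $v$. Let $\tau_*$ be its mean.

**The function to evaluate.** Define

$$\Psi(y)=\frac1T\int_0^TG\big(\Phi_{(u-\tau_*)/\Lambda}(y)\big)\,du.$$

Its $C^r$ norm is bounded, and $\Psi(x(mT+\tau_*))$ equals the mean $g_m$ of $g$ over $[mT,(m+1)T]$.

Choose a trigonometric polynomial $P$, of degree at most $M=\lceil(\Lambda/\Delta)^{1/r}\rceil$ in each variable, with $\|P-\Psi\|_\infty\le C\Delta/\Lambda$. Its Poisson extension is $\tilde P(z)=\sum_kP_kz^k$, where a negative exponent denotes a power of the conjugate variable. This extension is bounded by a constant on the closed polydisc.

By (4.1), the phase in (B.5) varies by $O(T/\Lambda)$. Taylor expansion of $e^{ix_l}$ at $mT+\tau_*$ then gives

$$1-|z_{m,l}|\le CT^2/\Lambda^2,\qquad|\arg z_{m,l}-x_l(mT+\tau_*)|\le C\mathcal E(mT+0.2T)+CT^2/\Lambda^2.$$

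Applying Fact 4 of Appendix A to $\Psi$, we obtain

$$\tilde P(z_m)=g_m+O\big(\Delta/\Lambda+\mathcal E(mT+0.2T)\big).\tag{B.6}$$

**Evaluation.** Let $Q$ be a power of two with $\sqrt M<Q\le2\sqrt M$. Assign each exponent $k$ to one closed orthant that contains it. Write $k=b+Qd$, with $b,d$ in that orthant and $|b|,|d|<Q$. With $\Sigma=1+\sum_k|P_k|\le CM^n$,

$$\frac{\tilde P(z)}\Sigma=\sum_{\text{orthants}}\sum_dz^{Qd}\Big(\sum_b\frac{P_{b+Qd}}\Sigma z^b\Big).$$

Balanced multiplication computes all the $z^b$, $iz^b$ and $z^{Qd}$ with $O(Q^n)$ operations and depth $O(L)$. The inner sums are real combinations of $z^b$ and $iz^b$, so their coefficients are stored in couplings and need no gates of their own. Another $O(Q^n)$ products finish the evaluation. The total size is $O(M^{n/2}L)$.

The filters are averages, so every signal in this circuit is bounded by $2$ at all times. Each level settles, up to negligible error, within time $O(L^{3/2})$. The total settling time is $O(L^{5/2})=o(T)$. The output therefore equals $\tilde P(z_m)/\Sigma$, up to negligible error, on $mT+[0.3T,0.7T]$.

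**Output.** Multiply this output by a translate of $Tq$, restore the factor $\Sigma$, and amplify to cost $\Lambda$. The pulse passes through a known number $\ell_0=O(L)$ of filters $K$, and we center it at $T/2-\ell_0$. Up to negligible error, the result is

$$\sum_{m\ge0}\tilde P(z_m)\,\varphi(\tau-mT).\tag{B.7}$$

After a negligible modification, $\varphi$ is supported in $[0.4T,0.6T]$ and satisfies

$$0\le\varphi\le CL,\qquad\int\varphi=T,\qquad\int u\,\varphi(u)\,du=T^2/2.$$

**Gate errors.** Before the final amplifier, each gate has error $O(L^3\Lambda^{-a})$. Each of the $O(\log M)$ multiplication levels magnifies earlier errors by a bounded factor. The holding filter, the sums, the output pulse and the factor $\Sigma$ magnify them polynomially. The total is $O(\Lambda^{C_1-a})$, where $C_1$ does not depend on $a$.

Choose $a=C_1+3$. By (B.3), the final amplifier adds $O(L^3\Lambda^{-2})$. The actual signal $S$ thus differs from (B.7) by $O(L^3\Lambda^{-2})$. This proves the bounds on $|S|$ and $\int|S|$.

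**The integral.** Replace each $\tilde P(z_m)$ in (B.7) by $g_m$. Each sample precedes its output pulse, and $\mathcal E$ is nondecreasing. So by (B.6) and (4.1), the integral up to time $\tau$ changes by

$$O\Big(\Delta+\int_0^\tau\mathcal E+T\mathcal E(\tau)\Big)=O\Big(\Delta+\int_0^\tau\mathcal E\Big).$$

Let $g_*$ equal $g_m$ on the $m$th period. The function $g_*-g$ integrates to zero over each period, so $\int_0^\tau(g_*-g)=O(T^2/\Lambda)$. What remains of $S-g$ is

$$\sum_mg_m\,(\varphi-\mathbf 1_{[0,T]})(\tau-mT).$$

Let $W$ be its second antiderivative from zero. The zeroth and first moments of $\varphi-\mathbf 1_{[0,T]}$ vanish. Hence $W$ and $W'$ vanish at every multiple of $T$, and $|W|\le CT^2=CL^6$. □

### B.4 Finite Precision

The complete network has $N\le\Lambda^C$ oscillators. Changing its parameters by $\Lambda^{-A}$ changes each right-hand side by at most $(N+1)\Lambda^{-A}$. For any fixed $m$, a sufficiently large $A$ therefore keeps every free oscillator within $\Lambda^{-m}$ of its nominal motion. Every other oscillator then obeys its nominal equation with a disturbance, and an initial error, of size $O(\Lambda^{-m})$.

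These errors enter the proof in four places.

1. In a ring gate, they add $O(\Lambda^{1-m})$ to (B.1). Every gate has $\sigma\ge\Lambda^{-C}$, so for large $m$ this is absorbed by the remainder $O(\sigma^3B^3)$.
2. In the rings of Lemma B.1, they are absorbed by $d(\tau)$ and by the bound $O(L^{46}/\Lambda)$ on the change in $X$.
3. They change the constant signals and the pulses by less than the gate errors already allowed.
4. In a visible equation, they add $O(\Lambda^{1-m})$ to the estimate in Lemma 4.2.

All estimates therefore persist for a sufficiently large constant $A$. This completes the proof of Theorem 3.3(a). □
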